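\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Short Hamming Embeddings by Cosets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hamming metric is universal up to decoding equivalence, but the embeddings can be exponentially long. We ask which metrics have short embeddings when each point is represented by a coset of a binary linear code. For a translation invariant semimetric on $\F_2^n$ with $R$ distinct nonzero values, the shortest linear embedding of this kind has length $\Theta(n+R+\mu)$, where $\mu$ is the nondeterministic multiplicative complexity of its family of balls.

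We also prove that a metric on $\F_2^n$ with polynomially bounded integer values and balls in NP/poly has a coset embedding, of length polynomial in $n$ and $1/\varepsilon$, that preserves the decoder and has distortion at most $1+\varepsilon$. For the rank metric on $t\times t$ binary matrices, distortion exactly $1$ requires length at least $2^t-1$.
\end{abstract}

keywords: Decoding Equivalence; Hypercube Embeddings; Coset Weights; Multiplicative Complexity.

\section{Introduction}

A metric matched to a channel turns maximum likelihood decoding into a search for the nearest codeword. D'Oliveira and Firer \cite{DF} showed that this search can always be carried out in a Hamming cube: every finite semimetric has the same minimum distance decoder as some subset of a cube. For translation invariant semimetrics on $\F_2^n$ their embedding is linear, and its dimension is studied further in \cite{DF2}. That dimension can be exponential even for very simple metrics. If all nonzero distances are equal, it is at least $2^n-1$.

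A decoder, however, does not need each point to be a single word. If each point is a coset of a fixed linear code, decoding is still a search for a nearest word in the Hamming metric, and a linear embedding still takes linear codes to linear codes. We ask: \emph{for which metrics does this make the Hamming metric efficiently universal?}

Quotients of Hamming spaces are the projective metrics of Gabidulin and Simonis \cite{GSi}. Riccardi and Sauerbier Couv\'ee \cite[Corollary 10]{RS} proved that every integer valued, scale and translation invariant metric embeds isometrically into one. So coset embeddings are known to exist, but the isometric ones can again be exponentially long. We know of no earlier work on which metrics have short ones.

We give two answers. The first determines, up to absolute constant factors, the shortest linear coset embedding in the decoding class of \emph{each} translation invariant semimetric on $\F_2^n$. Its length is of order $n+R+\mu$, where $R$ counts the nonzero distances and $\mu$ counts the AND gates needed to verify a certificate that a point lies in a given ball. The second concerns metrics with polynomially bounded integer values and polynomial size verifiers. For these, polynomial length suffices to preserve both the decoder and, within a factor $1+\varepsilon$ after scaling, the distances. This covers the rank metric and the edit distance.

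Our constructions adapt tools from hardness of approximation, credited where they are used. In particular, the second rests on the moment method of \cite{OAI}.

The sections are arranged as follows.

Section \ref{sec:def} defines coset embeddings and our measure of complexity.

In Section \ref{sec:short} we find the optimal length up to decoding equivalence.

Section \ref{sec:tables} develops moment tables, the tool for the second result.

In Section \ref{sec:iso} we construct the almost isometric embeddings.

\section{Weights, Cosets and Decoders}\label{sec:def}

We write $[R]=\{1,\dots,R\}$, $|z|$ for the Hamming weight and $a*b$ for the coordinatewise product. Sets are identified with their indicator vectors. All implied constants are absolute, and $n\geq1$.

A \emph{semimetric} is a symmetric function $d\geq0$ that vanishes exactly on the diagonal. Two semimetrics are \emph{decoding equivalent}, written $d\sim d'$, if every point has the same set of nearest codewords under both, for every code. By \cite[Proposition 1]{DF}, this means that
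\[ d(x,y)<d(x',y)\iff d'(x,y)<d'(x',y)\qquad\text{for all }x,x',y.\]

A \emph{weight} is a function $\omega:\F_2^n\to\mathbb R_{\geq0}$ that vanishes exactly at $0$. It defines the translation invariant semimetric $\omega(x+y)$, which is a metric when $\omega$ is subadditive. Two weights are equivalent exactly when they order $\F_2^n$ in the same way. Each class therefore contains one \emph{normalized} weight, whose set of nonzero values is $[R]$ for some $R$.

\begin{definition}
Let $D\subseteq\F_2^N$ be a linear code. A \emph{coset embedding} of length $N$ is an injective map $f:\F_2^n\to\F_2^N/D$. It induces the metric
\[ d_f(x,y)=\min\{|z|:z\in f(x)+f(y)\}.\]
\end{definition}

To decode $y$ in a code $C$ under $d_f$, take any word of $f(y)$ and find its Hamming nearest neighbours in $\bigcup_{c\in C}f(c)$. The cosets containing them are exactly those of the codewords nearest to $y$. The embeddings of \cite{DF} are the case $D=\{0\}$.

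A linear coset embedding is the same thing as a linear code $E\subseteq\F_2^N$ with a linear surjection $\pi:E\to\F_2^n$, through $D=\ker\pi$ and $f(x)=\pi^{-1}(x)$. Its weight is
\[ w_\pi(x)=\min\{|z|:z\in E,\ \pi(z)=x\}.\]
We denote by $N(\omega)$ the least length of a linear coset embedding with $w_\pi\sim\omega$.

Neither decoding equivalence alone nor cosets alone give short embeddings.

\begin{proposition}\label{pro:lower}
Let $d$ be the rank metric on $\F_2^{t\times t}$, and let $f$ be a coset embedding of length $N$, not necessarily linear. Then $N\geq2^t-1$ in each of the following cases:
\begin{enumerate}
\item $D=\{0\}$ and $d_f\sim d$;
\item $d_f=Kd$ for some $K>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The $2^t$ matrices supported on the first row are equidistant, and decoding equivalence preserves this. In the first case their images form a regular simplex in $\mathbb R^N$, so $2^t\leq N+1$.

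In the second case, choose $z_u\in f(uu^T)+f(0)$ of weight $K$ for each nonzero $u\in\F_2^t$. For $u\neq v$ the matrix $uu^T+vv^T$ has rank $2$, so $|z_u+z_v|\geq2K$. Thus the $2^t-1$ words $z_u$ have disjoint nonempty supports.
\end{proof}

We now define the measure of complexity.

\begin{definition}
A \emph{description of size $s$} of a nonempty set $S\subseteq\F_2^\ell$ is an affine subspace $\mathcal A\subseteq\F_2^\ell\times(\F_2^s)^3$ such that
\[ S=\{u:(u,a,b,a*b)\in\mathcal A\text{ for some }a,b\in\F_2^s\}.\]
\end{definition}

Equivalently, $S$ is accepted by a circuit that guesses bits, uses XOR gates and constants freely, has $s$ AND gates, and accepts when some specified wires all vanish. Indeed, a description is such a circuit. Conversely, given a circuit, let $a,b$ list the inputs of its AND gates and treat their outputs as free variables $c$. Every condition other than $c=a*b$ is then affine, and projecting away the guessed bits gives $\mathcal A$. The least size is thus the \emph{nondeterministic multiplicative complexity} of $S$.

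Elements of $[R]$ are written in binary, with $\lambda=\lfloor\log_2R\rfloor+1$ bits.

\begin{definition}
An \emph{$(R,s)$-presentation} of a weight $\omega$ is a set $S\subseteq\F_2^n\times[R]$, with a description of size $s$, such that
\[ \omega(x)=\min\{r:(x,r)\in S\}\qquad\text{for all }x\neq0.\]
For a semimetric $d$ on $\F_2^n$ we take $S\subseteq\F_2^n\times\F_2^n\times[R]$ and require $d(x,y)=\min\{r:(x,y,r)\in S\}$ for all $x\neq y$.

If $\omega$ is normalized with $R$ nonzero values, $\mu(\omega)$ is the least $s$ for which it has an $(R,s)$-presentation.
\end{definition}

A presentation only has to certify upper bounds on distances. It need not compute them.

\section{Finding the Shortest Coset Embedding}\label{sec:short}

The next example shows how a parity condition can give all nonzero cosets the same weight.

\begin{example}\label{exa:hexa}
Identify $\F_2^6$ with the $[6,3,4]$ hexacode over $\F_4$. For $T\subseteq[6]\times\F_4$ put $T_p=\{\alpha:(p,\alpha)\in T\}$. Let $E$ consist of those $T$ for which all $|T_p|$ have the same parity and $\pi(T)=(\sum_{\alpha\in T_p}\alpha)_p$ lies in the hexacode.

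Suppose $\pi(T)\neq0$. If the parity is even, at least four of the $T_p$ have two or more elements, so $|T|\geq8$. If it is odd, then $|T|\geq6$, with equality for the graph of $\pi(T)$. Hence all $63$ nonzero points have weight $6$. The length is $24$, while an equidistant embedding without cosets needs length $63$.
\end{example}

We will make the odd words carry a certificate. Making a coset lighter than the nonzero words of the code is the idea of locally dense codes \cite{DMS}, and indicator encodings are used for a related purpose in \cite{AK}. Products will be checked with algebraic geometry codes, following \cite{CC}; see \cite{BHIRW} for their use in linear size gap reductions. The following lemma is standard.

\begin{lemma}\label{lem:ag}
Let $Q=2^{10}$ and $s\geq1$. There are a set $I$ with $24s\leq|I|\leq768s$, a linear code $W\subseteq\F_Q^I$ of minimum distance at least $\frac34|I|$, and linear maps $e:\F_Q^s\to W$ and $\delta:W\to\F_Q^s$, such that $e$ is injective and
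\[ e(a)*e(b)\in W,\qquad\delta(e(a)*e(b))=a*b\qquad\text{for all }a,b.\]
\end{lemma}

\begin{proof}
By \cite{GSt}, for each $M=32^i$ with $i\geq1$ there is a function field over $\F_Q$ of genus at most $M$ with at least $31M$ rational places. Take $s\leq M\leq32s$. Choose distinct rational places $O,U_1,\dots,U_s$ and a set $I$ of $24M$ further ones, and put $G=3M\cdot O$.

Since $\deg(G-\sum U_i)\geq2M$, the Riemann--Roch theorem shows that evaluation at the $U_i$ maps $\mathcal L(G)$ onto $\F_Q^s$. Let $a\mapsto F_a$ be a linear right inverse. A nonzero function in $\mathcal L(2G)$ has at most $6M=|I|/4$ zeros, so evaluation on $I$ identifies $\mathcal L(2G)$ with a code $W$ of the required distance. Let $e(a)$ be the word of $F_a$, and let $\delta$ be evaluation at the $U_i$. The claims follow from $F_aF_b\in\mathcal L(2G)$.
\end{proof}

\begin{theorem}\label{teo:upper}
If a weight $\omega$ on $\F_2^n$ has an $(R,s)$-presentation, then there are a linear coset embedding of length $O(n+R+s)$ and an integer $k>0$ such that
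\[ w_\pi(x)=\omega(x)+k\qquad\text{for all }x\neq0.\]
In particular, $w_\pi\sim\omega$.
\end{theorem}

\begin{proof}
Let $\mathcal A$ describe the presentation $S$, and write its elements as $(x,r,a,b,c)$. Append $n+R$ coordinates to each of $a,b,c$, with the sole condition that the first $n$ new coordinates of $a$ equal $x$. This does not change $S$. Apply Lemma \ref{lem:ag} with $s+n+R$ in place of $s$, and put $k=|I|\geq2R$.

Let $L$ be the $\F_2$-span of $\{1\}\times\mathcal A$. Its elements with first coordinate $1$ are exactly those of $\{1\}\times\mathcal A$, and $x$ is a part of $a$ throughout $L$. For $r=(r_0,\dots,r_{\lambda-1})$, let $\bar r$ be the word in which each bit $r_i$ is repeated $2^i$ times. The map $r\mapsto\bar r$ is $\F_2$-linear, the length of $\bar r$ is less than $2R$, and its weight is the integer $r$.

For $T\subseteq I\times\F_Q^2$ put $T_p=\{(\alpha,\beta):(p,\alpha,\beta)\in T\}$, and define $\gamma(T)\in\F_Q^I$ by $\gamma(T)_p=\sum_{(\alpha,\beta)\in T_p}\alpha\beta$. Let $E$ consist of the binary words $(T,\bar r)$ for which some $(t,x,r,a,b,c)\in L$ satisfies
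\begin{gather*}
|T_p|\equiv t\pmod2,\qquad\sum_{(\alpha,\beta)\in T_p}(\alpha,\beta)=(e(a)_p,e(b)_p)\qquad\text{for all }p\in I,\\
\gamma(T)\in W,\qquad\delta(\gamma(T))=c.
\end{gather*}
These conditions are $\F_2$-linear in the indicator of $T$ and the element of $L$. So $E$ is a linear code, of length less than $Q^2k+2R$. The set $T$ determines $a$, hence $x$, and we put $\pi(T,\bar r)=x$.

Fix $x\neq0$. For $r=\omega(x)$, choose $a,b$ with $(x,r,a,b,a*b)\in\mathcal A$, and take $T_p=\{(e(a)_p,e(b)_p)\}$. This gives a preimage of $x$ of weight $k+\omega(x)$. In particular, $\pi$ is onto.

Now consider any preimage of $x$, with its element $(t,x,r,a,b,c)$ of $L$. There are three cases.
\begin{enumerate}
\item $t=0$. Since $x\neq0$, the word $e(a)$ is nonzero, and so has at least $3k/4$ nonzero positions. At each of them $T_p$ is nonempty and of even size. Thus $|T|\geq3k/2\geq k+R$.
\item $t=1$ and $\gamma(T)\neq e(a)*e(b)$. These two words of $W$ differ in at least $3k/4$ positions. Every $|T_p|$ is odd, and the two words agree wherever $|T_p|=1$. Thus $|T|\geq k+3k/2\geq k+R$.
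\item $t=1$ and $\gamma(T)=e(a)*e(b)$. Then $c=a*b$, so $(x,r)\in S$ and $|T|+|\bar r|\geq k+\omega(x)$.
\end{enumerate}
In every case the weight is at least $k+\omega(x)$.
\end{proof}

The construction is optimal for each individual weight, up to a constant factor.

\begin{theorem}\label{teo:theta}
Every normalized weight $\omega$ on $\F_2^n$ with $R$ nonzero values satisfies
\[ N(\omega)=\Theta\bigl(n+R+\mu(\omega)\bigr).\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{teo:upper}. Conversely, let $\pi:E\to\F_2^n$ have length $N$ and satisfy $w_\pi\sim\omega$. Then $n\leq N$. The nonzero values of $w_\pi$ are integers $w_1<\dots<w_R\leq N$, so $R\leq N$.

The set $S=\{(\pi(z),r):z\in E,\ |z|=w_r\}$ presents $\omega$. To verify $(x,r)\in S$, guess $z$ and impose the linear conditions $z\in E$ and $\pi(z)=x$. Compute the binary digits of $|z|$ by a balanced tree of adders, using $O(\sum_j jN/2^j)=O(N)$ AND gates. Compute all monomials in these digits, using at most $2N$ more. Every Boolean function of $|z|$ is now an affine function of the wires. So no further AND gate is needed to require that $|z|$ be one of the $w_i$ and that $r$ be its index. Hence $\mu(\omega)=O(N)$.
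\end{proof}

\begin{example}
The weight equal to $1$ on all nonzero vectors has $R=1$ and $\mu=0$, so $N(\omega)=\Theta(n)$.

A binary $t\times t$ matrix has rank at most $r$ if and only if it equals $UI_rV$ for some $U,V$, where $I_r$ is diagonal with $r$ leading ones. Guessing $U,V$ and using Strassen's multiplication \cite{St} gives $N(\mathrm{rank})=O(t^{\log_27})$. Compare Proposition \ref{pro:lower}.
\end{example}

The worst case follows from the usual splitting and counting arguments for multiplicative complexity (see \cite{BPP}).

\begin{corollary}
For $2\leq R\leq2^n-1$, the maximum of $N(\omega)$ over weights on $\F_2^n$ with exactly $R$ nonzero values is $\Theta(R+\sqrt{2^n\log R})$.
\end{corollary}

\begin{proof}
Take $\omega$ normalized, and redefine its value at $0$ to be $1$. Its graph is then a presentation. Split the variables into groups of sizes $j$ and $n-j$, and compute all monomials within each group. Each of the $\lambda$ output bits is a sum of $2^{n-j}$ products of a monomial in the second group with a function of the first. So $\mu(\omega)\leq2^j+(\lambda+1)2^{n-j}$, which is $O(\sqrt{2^n\lambda})$ for a suitable $j$. Theorem \ref{teo:theta} gives the upper bound.

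Let $N$ be the maximum. We know that $N\geq R$ and $N\geq n$. With $M=2^n-1$, the number of normalized weights with $R$ nonzero values is at least $R!\,R^{M-R}\geq R^{M/2}$. Padding with zeros gives each of them an embedding of length exactly $N$, and there are at most $2^{2N^2}$ such pairs $(E,\pi)$. Thus $4N^2\geq M\log_2R$.
\end{proof}

The upper bound of Theorem \ref{teo:upper} does not need translation invariance.

\begin{corollary}
If a semimetric $d$ on $\F_2^n$ has an $(R,s)$-presentation, then it has a coset embedding $f$, not necessarily linear, of length $O(n+R+s)$ with $d_f\sim d$.
\end{corollary}

\begin{proof}
Identify $\F_2^n$ with $\F_{2^n}$ and put $\varphi(x)=(x,x^3)$. For $x\neq y$, the vector $\varphi(x)+\varphi(y)$ determines $x+y$ and $xy$, hence $\{x,y\}$. If $S$ presents $d$, then
\[ S'=\{(\varphi(x)+\varphi(y),r):(x,y,r)\in S\}\ \cup\ (\F_2^{2n}\times\{R\})\]
presents a weight $\omega$ on $\F_2^{2n}$ with $\omega(\varphi(x)+\varphi(y))=d(x,y)$.

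Multiplication in $\F_{2^n}$ takes $O(n)$ AND gates \cite{CC,STV}, so the first set in the union has a description of size $O(n+s)$, given by $O(n+\lambda+s)$ affine equations. For the union, guess a bit, multiply these equations by it, and multiply the equations $r=R$ by its complement. Thus $S'$ has a description of size $O(n+\lambda+s)$. Apply Theorem \ref{teo:upper} to $\omega$ and compose with $\varphi$.
\end{proof}

\section{Moment Tables}\label{sec:tables}

In Theorem \ref{teo:upper} the constant $k$ exceeds every value of $\omega$, so the ratios of distances are lost. To keep them, we need a code in which every light word represents a sum of valid certificates and has nearly the full weight of each summand. Proposition \ref{pro:sum} provides it.

The method of this section comes from the proof of polynomial factor hardness of the closest vector and nearest codeword problems in \cite[Chapter 7]{OAI}, strengthened in \cite{Song}. That is the source of the power sum constraints, the Hankel reconstruction and the use of valuations. A hardness proof needs to recover one satisfying assignment. We need all the recovered assignments, their sum and their cost, so we prove everything in the form required.

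Fix integers $v,H\geq1$ and put $J=vH^2+4H$. Let $q$ be the least power of $2$ with
\begin{equation}\label{eq:q}
q>2(J+1)vH^2.
\end{equation}
Let $\Omega$ be an algebraic closure of $\F_q(X)$. For each $\alpha\in\F_q$, fix a valuation $\nu_\alpha$ on $\Omega$ extending the order of vanishing at $\alpha$. We use the convention $0^0=1$.

\begin{definition}
A \emph{table} is a set $T\subseteq\F_q^2$, with fibers $T_p=\{w:(p,w)\in T\}$, for which there are polynomials $M_0,\dots,M_J\in\F_q[X]$ satisfying
\[ \deg M_j\leq vj,\qquad M_j(p)=\sum_{w\in T_p}w^j\quad\text{for all }p\in\F_q.\]
The table is \emph{light} if $|T|\leq Hq/2$. It has \emph{type} $(\alpha,b)\in\F_q\times\F_2$ if
\[ (X-\alpha)^j\ \text{ divides }\ \sum_{l=0}^j\binom jl b^{j-l}M_l\qquad\text{for }0\leq j\leq J.\]
\end{definition}

The $M_j$ are unique because $q>vJ$. Tables form a binary linear code under symmetric difference, and those of a given type form a subcode.

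\begin{example}\label{exa:graph}
The graph of a polynomial $A$ of degree at most $v$ is a table of size $q$, with $M_j=A^j$. If $A(\alpha)=b\in\F_2$, it has type $(\alpha,b)$, since the sum above is $(A+b)^j$.
\end{example}

Every light table behaves like a union of graphs of algebraic functions.

\begin{lemma}\label{lem:roots}
For every light table $T$ there is a set $\Theta(T)\subseteq\Omega$ of size $h\leq H$ such that
\[ M_j=\sum_{\theta\in\Theta(T)}\theta^j\quad(0\leq j\leq J),\qquad|T|\geq h\bigl(q-vh(h-1)\bigr).\]
\end{lemma}

\begin{proof}
For $0\leq k\leq H$ put $\Delta_k=\det(M_{i+l})_{0\leq i,l<k}$, with $\Delta_0=1$. Then $\deg\Delta_k\leq vk(k-1)$. At a point $p$ this matrix is $VV^T$, where $V=(w^i)$ has rows $0\leq i<k$ and columns $w\in T_p$. So $\Delta_k(p)=0$ if $|T_p|<k$, and $\Delta_k(p)\neq0$ if $|T_p|=k$.

Let $h\leq H$ be largest with $\Delta_h\neq0$. Then $|T_p|\geq h$ outside the zeros of $\Delta_h$, which gives the bound on $|T|$.

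Call $p$ \emph{good} if $|T_p|\leq H$ and $\Delta_h(p)\neq0$. By the maximality of $h$, a good point has $|T_p|=h$. Since $T$ is light, the number of good points is at least $q/2-vH^2$, which exceeds $JvH^2$ by \eqref{eq:q}. If $h=0$, every $M_j$ vanishes at all good points and is therefore zero, so we take $\Theta(T)=\emptyset$.

If $h\geq1$, define $g_0,\dots,g_{h-1}\in\F_q(X)$ by the nonsingular system
\[ \sum_{i<h}g_iM_{i+l}=M_{h+l}\qquad(0\leq l<h),\]
and put $G(Y)=Y^h+\sum_{i<h}g_iY^i$. By Cramer's rule, each $\Delta_hg_i$ is a polynomial of degree at most $vh^2$. At a good point $p$, the coefficients of $\prod_{w\in T_p}(Y-w)$ solve the specialized system, which is still nonsingular. So $G$ specializes to this product. Its discriminant is therefore nonzero, and it has $h$ distinct roots in $\Omega$. Let $\Theta(T)$ be the set of these roots.

By Newton's identities, the power sum $\sigma_j=\sum_\theta\theta^j$ is a polynomial of total degree at most $j$ in the $g_i$, with integer coefficients. It specializes to $M_j(p)$ at each good point. Hence $\Delta_h^j(\sigma_j-M_j)$ is a polynomial of degree at most $jvh^2\leq JvH^2$ that vanishes at all good points. It follows that $\sigma_j=M_j$.
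\end{proof}

\begin{lemma}\label{lem:add}
If $T,T_1,\dots,T_k$ are light tables with $k\leq3$ and $T=T_1+\dots+T_k$, then
\[ \Theta(T)=\Theta(T_1)\bigtriangleup\dots\bigtriangleup\Theta(T_k).\]
\end{lemma}

\begin{proof}
Let $Z$ be the symmetric difference of all $k+1$ sets. Then $|Z|\leq4H\leq J$ and, in characteristic $2$, $\sum_{\theta\in Z}\theta^j=0$ for $0\leq j\leq J$. A Vandermonde matrix on distinct nodes is nonsingular, so $Z$ is empty.
\end{proof}

\begin{lemma}\label{lem:type}
If a light table $T$ has type $(\alpha,b)$, then $\nu_\alpha(\theta+b)>0$ for every $\theta\in\Theta(T)$.
\end{lemma}

\begin{proof}
Assume $h=|\Theta(T)|\geq1$, and consider the $h$ distinct elements $\rho=(\theta+b)/(X-\alpha)$. By Lemma \ref{lem:roots} and the definition of type, their power sums $\tau_j$ are polynomials of degree at most $vj$ for $j\leq J$. The determinant $\Delta=\det(\tau_{i+l})_{0\leq i,l<h}$ is the square of their Vandermonde determinant. It is thus a nonzero polynomial of degree at most $vh^2$, and $\nu_\alpha(\Delta)\leq vh^2$.

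Put $j=vh^2+h$. Reducing $Y^j$ modulo $\prod_\rho(Y-\rho)$ gives $c_0,\dots,c_{h-1}\in\Omega$ with
\begin{equation}\label{eq:rho}
\rho^j=\sum_{i<h}c_i\rho^i\qquad\text{for each }\rho.
\end{equation}
Multiplying by $\rho^l$ and summing gives $\tau_{j+l}=\sum_ic_i\tau_{i+l}$ for $0\leq l<h$. All these indices are at most $J$. By Cramer's rule $\Delta c_i$ is a polynomial, so $\nu_\alpha(c_i)\geq-vh^2$.

If some $\nu_\alpha(\theta+b)\leq0$, the corresponding $\rho$ has valuation $-\eta$ with $\eta\geq1$. Then \eqref{eq:rho} gives $j\eta\leq vh^2+(h-1)\eta$, that is, $(vh^2+1)\eta\leq vh^2$. This is impossible.
\end{proof}

We now combine the lemmas. By a \emph{formula} we mean a conjunction of clauses, each with one to three literals, that includes the tautology $u_i\vee\neg u_i$ for each of its variables $u_i$.

\begin{proposition}\label{pro:sum}
Let $\Phi$ be a formula with $v$ variables and $g$ clauses, and let $B\geq1$ be an integer. Put $H=2Bg$, choose $q$ by \eqref{eq:q}, and put $K=gq$. There are a binary linear code $E_\Phi$ of length at most $3gq^2$ and a linear map $\psi:E_\Phi\to\F_2^v$ such that:
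\begin{enumerate}
\item every satisfying assignment is $\psi(z)$ for some $z$ of weight $K$;
\item if $|z|\leq BK$, then $\psi(z)$ is a sum of $h$ satisfying assignments, not necessarily distinct, where $0\leq h\leq H$ and
\[ |z|\geq hK\Bigl(1-\frac{vh(h-1)}q\Bigr).\]
\end{enumerate}
\end{proposition}

\begin{proof}
Choose distinct $\alpha_1,\dots,\alpha_v\in\F_q$, and give the literal ``$u_i=b$'' the type $(\alpha_i,b)$. A word $z\in E_\Phi$ consists of a table $T_{C,l}$ of the type of $l$, for each clause $C$ and each literal $l$ of $C$. We require $\sum_{l\in C}T_{C,l}$ to be the same table $T$ for every $C$.

Let $T_i^0,T_i^1$ be the tables of the literals $u_i=0$ and $u_i=1$ in the $i$th tautology. Define $\psi(z)_i$ to be the constant $M_0$ of $T_i^1$, which is the common parity of its fibers.

Given a satisfying assignment $u$, interpolate $A(\alpha_i)=u_i$ with $\deg A<v$. In each clause, give one true literal the graph of $A$ and give the others the empty table. By Example \ref{exa:graph}, this is a word of $E_\Phi$. It has weight $K$ and image $u$.

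Now suppose $|z|\leq BK=Hq/2$. Since $|z|\geq g|T|$, the table $T$ is light, as are all the $T_{C,l}$. Put $h=|\Theta(T)|$. The bound on $|z|$ follows from Lemma \ref{lem:roots}.

Let $\theta\in\Theta(T)$. By Lemmas \ref{lem:add} and \ref{lem:type}, every clause has a literal ``$u_i=b$'' with $\nu_{\alpha_i}(\theta+b)>0$. The tautologies supply such a $b$ for every $i$, and it is unique because $\nu_{\alpha_i}(1)=0$. Call it $u_i(\theta)$. The assignment $u(\theta)$ then satisfies every clause.

By Lemma \ref{lem:type} and this uniqueness, $\Theta(T_i^0)$ and $\Theta(T_i^1)$ are disjoint. By Lemma \ref{lem:add}, their union is $\Theta(T)$. So $\Theta(T_i^1)=\{\theta\in\Theta(T):u_i(\theta)=1\}$. The case $j=0$ of Lemma \ref{lem:roots} now gives
\[ \psi(z)_i\equiv|\Theta(T_i^1)|\equiv\sum_{\theta\in\Theta(T)}u_i(\theta)\pmod2,\]
that is, $\psi(z)=\sum_\theta u(\theta)$.
\end{proof}

\section{Embedding Metrics Almost Isometrically}\label{sec:iso}

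The embeddings of \cite{DF} multiply the distances by one constant and add another. We show that, with cosets, the added constant can be made negligible at polynomial cost. As in \cite{DF}, we treat the translation invariant case first.

\begin{theorem}\label{teo:iso}
Let $\omega$ be a subadditive weight on $\F_2^n$ with an $(R,s)$-presentation, and let $m\geq1$ be an integer. There are a linear coset embedding of length $(n+R+s+m)^{O(1)}$ and an integer $K>0$ such that
\[ w_\pi(x)=K\bigl(m\,\omega(x)+1\bigr)\qquad\text{for all }x\neq0.\]
In particular, $w_\pi\sim\omega$ and $\omega\leq w_\pi/(Km)\leq(1+1/m)\,\omega$.
\end{theorem}

\begin{proof}
Let $S$ be the presentation and put $S_r=\{x:(x,r)\in S\}$. Then $\omega\leq r$ on $S_r$, and each $x\neq0$ lies in $S_{\omega(x)}$.

The description of $S$ consists of $s$ products and at most $n+\lambda+3s$ affine equations. Introducing a variable for each partial sum turns it into a formula of polynomial size whose satisfying assignments project onto $S$. Add $\lambda$ unit clauses fixing $r$. We obtain formulas $\Phi_1,\dots,\Phi_R$, all with the same numbers $v$ and $g$, such that the $x$-parts of the satisfying assignments of $\Phi_r$ form $S_r$.

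Apply Proposition \ref{pro:sum} to each $\Phi_r$ with $B=mR+1$. The parameters $H,q,K$ are the same for all $r$ and are polynomially bounded. Let $E$ consist of the words $z=(z_1,\dots,z_R)$ with $z_r\in E_{\Phi_r}$, where $z_r$ is written $mr+1$ times. Its length is at most $3RBgq^2$, and
\[ |z|=\sum_{r=1}^R(mr+1)|z_r|.\]
Let $\pi(z)$ be the sum of the $x$-parts of the $\psi(z_r)$.

Fix $x\neq0$. Using only the block $r=\omega(x)$ gives a preimage of weight $K(m\omega(x)+1)$. So $\pi$ is onto, and a lightest preimage $z$ of $x$ has $|z|\leq BK$. The second part of Proposition \ref{pro:sum} therefore applies to each $z_r$. It writes $x$ as a sum with $h_r$ terms from $S_r$, for each $r$. Since $x\neq0$ and $\omega$ is subadditive,
\[ \sum_rh_r\geq1,\qquad\sum_rrh_r\geq\omega(x).\]

If $\sum_rh_r=1$, say $h_r=1$, then the proposition gives $|z_r|\geq K$ with no loss. Hence $|z|\geq K(mr+1)\geq K(m\omega(x)+1)$.

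Suppose $\sum_rh_r\geq2$. By \eqref{eq:q} and $J\geq B$, we have $vH^2/q\leq1/(B+1)$. Therefore
\begin{align*}
|z|&\geq\Bigl(1-\frac1{B+1}\Bigr)K\sum_r(mr+1)h_r\\
&\geq\Bigl(1-\frac1{B+1}\Bigr)K\bigl(m\omega(x)+2\bigr)\ \geq\ K\bigl(m\omega(x)+1\bigr),
\end{align*}
where the last step uses $m\omega(x)+2\leq B+1$.
\end{proof}

By Proposition \ref{pro:lower}, the term $+1$ cannot be removed.

A general metric reduces to this case through a truncated form of Graev's extension of a metric to a free group \cite{Gr}, compressed by a Vandermonde map as in BCH codes.

\begin{theorem}\label{teo:general}
Let $d$ be a metric on $\F_2^n$ with an $(R,s)$-presentation, and let $m\geq1$ be an integer. There are a coset embedding $f$, not necessarily linear, and an integer $K>0$ such that
\[ d_f(x,y)=K\bigl(m\,d(x,y)+1\bigr)\qquad\text{for all }x\neq y.\]
Both the length of $f$ and the size of a circuit computing a word of $f(x)$ from $x$ are $(n+R+s+m)^{O(1)}$.
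\end{theorem}

\begin{proof}
Identify $\F_2^n$ with $\F_{2^n}$, and put $\varphi(x)=(1,x,\dots,x^{2R+1})\in V=\F_{2^n}^{2R+2}$. Any set of at most $2R+2$ distinct vectors $\varphi(x)$ is linearly independent. For $u\in V$, let $\omega(u)$ be the minimum of $R$ and all sums $\sum_{i=1}^hd(x_i,y_i)$ such that
\[ u=\sum_{i=1}^h\bigl(\varphi(x_i)+\varphi(y_i)\bigr),\qquad x_i\neq y_i,\quad h\geq0.\]
This is a subadditive weight on the binary space $V$, and only representations with $h\leq R$ matter. It has a presentation of polynomial size: accept $(u,r)$ if $r=R$, or if there is such a representation with triples $(x_i,y_i,r_i)$ in the presentation of $d$ and $\sum r_i=r\in[R]$.

Let $u=\varphi(x)+\varphi(y)$ with $x\neq y$, and consider a representation with $h\leq R$. By independence, $x$ and $y$ are exactly the vertices of odd degree in the multigraph with edges $x_iy_i$. They are therefore joined by a path, and $\sum_id(x_i,y_i)\geq d(x,y)$. The single edge $xy$ attains this bound, and $d(x,y)\leq R$. So $\omega(u)=d(x,y)$.

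Apply Theorem \ref{teo:iso} to $\omega$ and put $f(x)=\pi^{-1}(\varphi(x))$. A word of $f(x)$ is obtained by applying a linear right inverse of $\pi$ to $\varphi(x)$.
\end{proof}

\begin{example}
The edit distance on binary strings of length $n$ takes integer values at most $n$ and is computable in polynomial time. It therefore embeds into a quotient of a cube of dimension polynomial in $n$ and $1/\varepsilon$, with the same decoder and distortion at most $1+\varepsilon$. Any embedding into a cube itself has distortion $\Omega(\log n)$, whatever the dimension \cite{KR}.
\end{example}

For translation invariant metrics with polynomially bounded integer values, a short embedding that preserves only the decoder can always be replaced by a short, almost isometric one.

\begin{corollary}
Let $\omega_n$ be subadditive weights on $\F_2^n$ with integer values bounded by a polynomial in $n$. The following are equivalent.
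\begin{enumerate}
\item $N(\omega_n)$ is bounded by a polynomial in $n$.
\item The relation $\omega_n(x)\leq r$ is in NP/poly, that is, it has nondeterministic circuits of polynomial size.
\item For all $n,m\geq1$ there is a linear coset embedding, of length polynomial in $n$ and $m$, that is decoding equivalent to $\omega_n$ and has distortion at most $1+1/m$.
\end{enumerate}
\end{corollary}

\begin{proof}
Assume 1, and take a shortest embedding $\pi$. Each ball of $\omega_n$ about $0$ is a ball of $w_\pi$. A circuit that stores $E$, $\pi$ and the corresponding radii can guess a preimage of $x$ and test its weight. This gives 2. Condition 2 gives presentations of polynomial size, so 3 follows from Theorem \ref{teo:iso}. Finally, 3 with $m=1$ gives 1.
\end{proof}

\section{Future Work}

Several questions remain open:
\begin{itemize}
\item Can the length in Theorem \ref{teo:iso} be made linear in $n+s$ for fixed $R$ and $m$? Our polynomial has large degree, and the constant in Theorem \ref{teo:upper} is also large.
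\item Is $N(\mathrm{rank})=O(t^2)$ for $t\times t$ matrices? By Theorem \ref{teo:theta}, this asks whether upper bounds on rank can be verified with $O(t^2)$ multiplications.
\item Which metrics have coset embeddings of polynomial length and distortion exactly $1$?
\item What are the analogous statements for other finite fields and for the Lee metric?
\end{itemize}

\end{document}
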